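\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\vol}{vol}
\newcommand{\one}{\mathbf{1}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Cell Descent for the $1$-Laplacian Cheeger Cut:\\ An Elementary Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Chang, Shao and Zhang that their cell descent method decreases the objective and ends at an eigenvector of the graph $1$-Laplacian whose eigenvalue lies between the Cheeger constant and the initial value. The proof consists of a least-squares problem, a summation and one chain of inequalities. It needs no subdifferential calculus and no coarea formula. The equality of the Cheeger constant and the second eigenvalue, on which the original proof relies, becomes a corollary. The original statement also calls the limit a local minimum. This is true relative to the visited cells. In the topological sense it fails on $K_4$, and we prove it under a suitable choice of subgradients.
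\end{abstract}

\section{Introduction}

The Cheeger cut problem asks for a division of a graph into two parts that are joined by few edges in proportion to their size. Let $G=(V,E)$ be a graph on $V=\{1,\dots,n\}$ with degrees $d_i>0$. For $S\subset V$, write $\partial S$ for the set of edges with exactly one end in $S$, and put $\vol(S)=\sum_{i\in S}d_i$. The \textsl{Cheeger constant} is
\[
h(G)=\min_{\emptyset\ne S\subsetneq V}\frac{|\partial S|}{\min\{\vol(S),\vol(S^c)\}}.
\]
For a connected graph it is both the minimum of the total variation $I$ on a feasible set $\pi$ and the first nonzero eigenvalue $\mu_2$ of the $1$-Laplacian \cite{Chung,HB,Chang}:
\begin{equation}\label{eq:cheeger}
\mu_2=\min_{x\in\pi}I(x)=h(G).
\end{equation}

Several algorithms are built on this identity, among them the inverse power method of Hein and B\"uhler \cite{HB} and the steepest descent method of Bresson, Laurent, Uminsky and von Brecht \cite{BLUB}. Chang, Shao and Zhang \cite{CSZ} combined these with exact minimization over the cells of $\pi$, obtaining the cell descent methods CD1 and CD2. Their convergence theorem \cite[Theorem 16]{CSZ} asserts that the values $I(x^k)$ of CD1 decrease to a local minimum, and that the iterates reach an eigenvector with eigenvalue in $[h(G),I(x^0)]$.

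The proof in \cite{CSZ} imports two things. The lower bound on the eigenvalue is taken from Eq.~\eqref{eq:cheeger}, and the eigenvalue equation is taken from the optimality condition for a nonsmooth convex function together with the formula for the subdifferential of $I$. The convergence proofs for related methods in \cite{HB,JSH}, and recently in \cite{LFT}, also work with subdifferentials, and they pass to subsequential limits.

Here both imports are removed by reversing the order of the argument. We first obtain the eigenvalue equation, by inserting its least-squares residual into the objective of the inner problem. Summing the equation over the positive vertices then gives the lower bound. Since this works from any initial cell, Eq.~\eqref{eq:cheeger} follows as well. No outside result is used beyond the existence of minima on compact sets.

The ingredients have precedents. The descent estimate and the statement of Lemma~\ref{lm:eigen} are contained in the arguments of \cite{HB,CSZ}. The least-squares problem is the dual of the inner problem, which Hein and B\"uhler use for computation, and our treatment of it is the classical nearest-point argument for separating a point from a convex set. The summation in Lemma~\ref{lm:sum} is familiar from the study of nodal domains; see \cite{Chang} and \cite[Theorem 4]{CSZ}. Hein and B\"uhler also run their algorithm to show that the Cheeger constant is an eigenvalue, but take its variational formula as known. The contribution of this note is to arrange these ideas into a proof that needs none of the surrounding theory.

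One phrase of the original statement requires a correction. If ``local minimum'' refers to the topology of $\pi$, then that assertion is not addressed by the proof in \cite{CSZ}, and it is false for the subgradient prescribed there. We prove that the output always minimizes $I$ on the visited cells, and that it is a local minimizer on $\pi$ if subgradients are chosen to give descent whenever possible. This selection principle is known from polyhedral d.c.\ programming \cite{PL}. Shao and Yang \cite{SY} use it for a different Cheeger cut iteration, and observe that the inverse power method can miss discrete local optima. All other assertions of the original theorem are proved with no added hypothesis.

Notation is fixed below. Section~\ref{sec:theory} contains two lemmas on eigenpairs, and Section~\ref{sec:alg} proves the convergence theorem and Eq.~\eqref{eq:cheeger}. Section~\ref{sec:con} discusses the selection of subgradients. The counterexample is in Appendix A.

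\subsection{Notations and definitions}

\begin{itemize}
\item Orient the edges arbitrarily and let $B$ be the incidence matrix, so that $(Bx)_e=x_i-x_j$ for $e=(i,j)$. Let $D=\mathrm{diag}(d_1,\dots,d_n)$ and $\delta=\vol(V)$. The Euclidean inner product is $(\cdot,\cdot)$, the indicator vector of $A$ is $\one_A$, and $\one=\one_V$.
\item Let $\Sgn(t)=\{\sign(t)\}$ for $t\ne0$ and $\Sgn(0)=[-1,1]$. Both $\sign$ and $\Sgn$ act on vectors entrywise.
\item For $x\in\mathbb R^n$, let $\delta_+(x),\delta_-(x),\delta_0(x)$ be the volumes of the sets where $x$ is positive, negative and zero. Put
\begin{align*}
I(x)&=\sum_{e\in E}|(Bx)_e|, & \|x\|_{1,d}&=\sum_{i\in V}d_i|x_i|,\\
X&=\{x:\|x\|_{1,d}=1\}, & \pi&=\{x\in X:|\delta_+(x)-\delta_-(x)|\le\delta_0(x)\}.
\end{align*}
Since $|x_i-x_j|\le|x_i|+|x_j|$, we have $I\le1$ on $X$.
\item The admissible subgradients at $x$ form the set
\[
W(x)=\{v\in D\Sgn(x):(v,\one)=0\}.
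\]
\end{itemize}
As $v$ ranges over $D\Sgn(x)$, the sum $(v,\one)$ fills the interval with centre $\delta_+-\delta_-$ and radius $\delta_0=\delta-\delta_+-\delta_-$. Thus for $x\in X$,
\begin{equation}\label{eq:pi}
W(x)\ne\emptyset\iff x\in\pi\iff \delta_+(x),\,\delta_-(x)\le\delta/2 .
\end{equation}

\begin{defn}
An \textsl{eigenpair} of the $1$-Laplacian is a pair $(\mu,x)\in\mathbb R\times X$ such that
\begin{equation}\label{eq:eigen}
B^Tz=\mu v\quad\text{for some } z\in\Sgn(Bx),\ v\in D\Sgn(x).
\end{equation}
\end{defn}

\begin{defn}
A \textsl{median} of $y\in\mathbb R^n$ is a number $\alpha$ with $\delta_\pm(y-\alpha\one)\le\delta/2$.
\end{defn}

Medians are found as in \cite{CSZ}. Sort the entries and take the one at which the accumulated degree first reaches $\delta/2$. If it reaches $\delta/2$ exactly, any number between this entry and the next will do.

\begin{defn}
For a nonzero $m\in\{-1,0,1\}^n$, the \textsl{cell} $\triangle_m$ is $\{x\in X:\sign(x)=m\}$. The finite family of cells that meet $\pi$ is denoted by $\Pi$.
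\end{defn}

By Eq.~\eqref{eq:pi}, the closure of a cell in $\Pi$ is a compact subset of $\pi$. For the same reason, $\triangle_{\sign(y-\alpha\one)}\in\Pi$ whenever $\alpha$ is a median of a nonconstant vector $y$.

\section{Eigenpairs of the $1$-Laplacian}\label{sec:theory}

For $x\in\pi$ and $v\in W(x)$, the objective of the inner problem is the positively homogeneous function
\[
Q_{x,v}(y)=I(y)-I(x)\,(v,y).
\]
From $(v,x)=1$ we get $Q_{x,v}(x)=0$. From $(v,\one)=0$ and $|v_i|\le d_i$ we get
\begin{equation}\label{eq:shift}
Q_{x,v}(y)=Q_{x,v}(u)\ge I(u)-I(x)\|u\|_{1,d}\qquad\text{for } u=y-\alpha\one,\ \alpha\in\mathbb R.
\end{equation}

\begin{lemma}\label{lm:eigen}
Let $x\in\pi$ and $v\in W(x)$. If $Q_{x,v}\ge0$ on $\mathbb R^n$, then $(I(x),x)$ is an eigenpair.
\end{lemma}

\begin{proof}
Choose $z\in[-1,1]^E$ to minimize $\|r\|_2^2$, where $r=I(x)v-B^Tz$. The derivative of $\|r\|_2^2$ with respect to $z_e$ is $-2(Br)_e$, so $z_e=\sign((Br)_e)$ whenever $(Br)_e\ne0$. Hence $I(r)=(z,Br)$, and
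\[
0\le Q_{x,v}(r)=(B^Tz-I(x)v,\,r)=-\|r\|_2^2 .
\]
Therefore $B^Tz=I(x)v$. Pairing with $x$ gives $\sum_e z_e(Bx)_e=\sum_e|(Bx)_e|$. As $|z_e|\le1$, this forces $z\in\Sgn(Bx)$.
\end{proof}

\begin{lemma}\label{lm:sum}
If $(\mu,x)$ is an eigenpair and $x\in\pi$, then $\mu\ge h(G)$.
\end{lemma}

\begin{proof}
Take $z,v$ as in Eq.~\eqref{eq:eigen}. Changing the signs of $x,z,v$ if necessary, assume that $A=\{i:x_i>0\}$ is nonempty. The product $z_e(B\one_A)_e$ equals $1$ for $e\in\partial A$ and $0$ otherwise, so
\[
|\partial A|=(z,B\one_A)=\mu(v,\one_A)=\mu\vol(A).
\]
Since $\vol(A)\le\delta/2$, it follows that $\mu\ge h(G)$.
\end{proof}

\section{Convergence of cell descent}\label{sec:alg}

\subsection{The CD1 method}

The input is a cell $\triangle^1\in\Pi$. The initial value $\lambda^0=I(x^0)$ is set to $1$ by convention in \cite{CSZ}. We also allow the value of $I$ at any point $x^0\in\overline{\triangle^1}$. For $k=1,2,\dots$ the method performs the following steps.
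\begin{enumerate}
\item Choose a minimizer $x^k$ of $I$ on $\overline{\triangle^k}$ and put $\lambda^k=I(x^k)$. If $\lambda^k>\lambda^{k-1}$, return $x^{k-1}$.
\item Choose $v^k\in W(x^k)$ and put $Q_k=Q_{x^k,v^k}$.
\item Choose a minimizer $y^k$ of $Q_k$ on the ball $\|y\|_2\le1$ and a median $\alpha^k$ of $y^k$. Put $u^k=y^k-\alpha^k\one$.
\item If $u^k=0$, return $x^k$. Otherwise put $\triangle^{k+1}=\triangle_{\sign(u^k)}$, and return $x^k$ if this cell is one of $\pm\triangle^1,\dots,\pm\triangle^k$.
\end{enumerate}
All choices are arbitrary. In particular, Step 2 includes the choice made in \cite{CSZ},
\begin{equation}\label{eq:v}
v_i^k=d_i\sign(x_i^k)\ \text{ if }x_i^k\ne0,\qquad
v_i^k=d_i\,\frac{\delta_-(x^k)-\delta_+(x^k)}{\delta_0(x^k)}\ \text{ if }x_i^k=0 .
\end{equation}
(The second factor $d_i$ is missing there, but is needed for the stated condition $(v^k,\one)=0$.) The case $u^k=0$ is left undefined in \cite{CSZ}. One may also avoid it, since if a constant vector is a minimizer in Step 3, then so is the nonconstant vector $x^k/\|x^k\|_2$. The theorem covers both conventions.

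\begin{theorem}\label{th:main}
Every run of CD1 ends in Step 4 at some finite index $K$, and the following statements hold.
\begin{description}
\item[(1)] $\lambda^0\ge\lambda^1\ge\dots\ge\lambda^K$. For $1\le k<K$, we have $\lambda^{k+1}<\lambda^k$ unless $x^k$ is already an eigenvector.
\item[(2)] The output $x^K$ is an eigenvector with eigenvalue $\lambda^K\in[h(G),I(x^0)]$.
\item[(3)] The output minimizes $I$ on $\bigcup_{k=1}^K\pm\overline{\triangle^k}$. It is also a local minimizer of $I$ on $\pi$ if Step 2 obeys the following rule.
\begin{quote}
\textup{(R)} If possible, choose $v^k$ so that $Q_k$ takes a negative value.
\end{quote}
\end{description}
\end{theorem}

\begin{proof}
Comparison with $y=0$ and homogeneity give
\begin{equation}\label{eq:inner}
Q_k(y^k)\le0,\quad\text{with equality only if } Q_k\ge0\text{ on }\mathbb R^n .
\end{equation}
Whenever $u^k\ne0$, let $\lambda^{k+1}$ be the minimum of $I$ on $\overline{\triangle^{k+1}}$, even if the run ends at $k$. This cell contains $u^k/\|u^k\|_{1,d}$, so Eq.~\eqref{eq:shift} yields
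\begin{equation}\label{eq:chain}
0\ge Q_k(y^k)\ge I(u^k)-\lambda^k\|u^k\|_{1,d}\ge(\lambda^{k+1}-\lambda^k)\|u^k\|_{1,d}.
\end{equation}

(1) We have $\lambda^1\le\lambda^0$ by the choice of $\lambda^0$, and $\lambda^{k+1}\le\lambda^k$ by Eq.~\eqref{eq:chain}. Equality in the latter forces $Q_k(y^k)=0$, and then $x^k$ is an eigenvector by Eq.~\eqref{eq:inner} and Lemma~\ref{lm:eigen}. Step 1 thus never returns. As $\Pi$ is finite, Step 4 eventually does.

(2) At the last index, either $u^K=0$, or $\triangle^{K+1}=\pm\triangle^j$ for some $j\le K$. In the first case $Q_K(y^K)=Q_K(0)=0$. In the second, $\lambda^{K+1}=\lambda^j\ge\lambda^K$ because $I$ is even, and Eq.~\eqref{eq:chain} again gives $Q_K(y^K)=0$. Hence $Q_K\ge0$, and Lemmas~\ref{lm:eigen} and~\ref{lm:sum} apply.

(3) The first assertion follows from (1). Under (R), the inequality $Q_K\ge0$ implies $Q_{x^K,v}\ge0$ for every $v\in W(x^K)$. Any $y\in\pi$ close to $x^K$ has the same sign as $x^K$ wherever $x^K$ is nonzero, so $\emptyset\ne W(y)\subset W(x^K)$. For $v\in W(y)$ we have $(v,y)=1$, and therefore $I(y)-\lambda^K=Q_{x^K,v}(y)\ge0$.
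\end{proof}

\begin{remark}
The argument in \cite{CSZ} is phrased for an infinite sequence. If the test for repeated cells is dropped and each $y^k$ is taken nonconstant, then $\lambda^k$ is monotone and takes finitely many values. By the proof of (1), every sufficiently late $x^k$ is then an eigenvector with the same eigenvalue. The stopping test is needed for the vectors themselves to settle. On a single edge, for instance, $y^k=(1,0)$ with $\alpha^k$ alternately $1$ and $0$ makes $x^k$ alternate between $(1,0)$ and $(0,-1)$.
\end{remark}

\begin{remark}
The only property of $y^k$ that was used is Eq.~\eqref{eq:inner}. Hence Theorem~\ref{th:main} also holds for CD2 on a connected graph, for which convergence is stated in \cite{CSZ} without proof. In that method $y^k$ minimizes
\[
I(y)+\frac{\lambda^k}{2c}\|y-x^k-cv^k\|_2^2=Q_k(y)+\frac{\lambda^k}{2c}\|y-x^k\|_2^2+\mathrm{const}
\]
over $\mathbb R^n$, where $c>0$. Comparison with $x^k+tw$ and the triangle inequality give
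\[
Q_k(y^k)\le tQ_k(w)+\frac{\lambda^k t^2}{2c}\|w\|_2^2\qquad(t\ge0,\ w\in\mathbb R^n).
\]
Taking $t=0$, and then small $t>0$, proves Eq.~\eqref{eq:inner}.
\end{remark}

\subsection{The identity $\mu_2=h(G)$}

\begin{corollary}[\cite{HB,Chang}; Theorem 10 in \cite{CSZ}]
If $G$ is connected, then Eq.~\eqref{eq:cheeger} holds.
\end{corollary}

\begin{proof}
Running CD1 from the cell of any $x^0\in\pi$ produces an eigenvalue in $[h(G),I(x^0)]$. In particular $I\ge h(G)$ on $\pi$. Now take $x^0=\one_A/\vol(A)$, where $A$ attains $h(G)$ and $\vol(A)\le\delta/2$. Then $x^0\in\pi$ and $I(x^0)=h(G)$, so $h(G)$ is both the minimum of $I$ on $\pi$ and an eigenvalue. It is positive because $G$ is connected.

If $(\mu,x)$ is any eigenpair with $\mu\ne0$, pairing Eq.~\eqref{eq:eigen} with $\one$ gives $(v,\one)=0$. Thus $x\in\pi$ by Eq.~\eqref{eq:pi}, and $\mu\ge h(G)$ by Lemma~\ref{lm:sum}.
\end{proof}

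\section{Conclusions and discussions}\label{sec:con}

The convergence of cell descent comes down to Eq.~\eqref{eq:chain}. A repeated cell forces the inner minimum to vanish, and with it the residual of the eigenvalue equation.

Rule (R) is used only for topological local minimality. It is a finite test, because $Q_{x,v}$ is affine in $v$ and only the vertices of the polytope $W(x)$ need be tried. There may be exponentially many of them, and we make no claim of efficiency.

At the last step the rule is also necessary. Suppose that $Q_{x,v}(y)<0$ for some $v\in W(x)$, and put $w=x+ty$ with $t>0$, so that $Q_{x,v}(w)\le tQ_{x,v}(y)<0$. With $M=\max_i|y_i|$, the sets $\{i:w_i>tM\}$ and $\{i:w_i<-tM\}$ have volumes at most $\delta_+(x)$ and $\delta_-(x)$. Hence truncating a median of $w$ to $[-tM,tM]$ gives another median $\alpha$. The vector $u=w-\alpha\one$ tends to $x$ as $t\to0$, and $I(u)<I(x)\|u\|_{1,d}$ by Eq.~\eqref{eq:shift}. Since $u/\|u\|_{1,d}\in\pi$, the point $x$ is not a local minimizer on $\pi$.

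\section*{Appendix A: A counterexample}

We show that with the choice \eqref{eq:v}, the final value of CD1 need not be a local minimum value of $I$ on $\pi$. Let $G=K_4$ and start from the cell consisting of the single point $x^1=(\frac13,0,0,0)$. Then $\lambda^1=1$, $v^1=(3,-1,-1,-1)$, and
\[
Q_1(y)=\sum_{j=2}^4\bigl(|y_1-y_j|-(y_1-y_j)\bigr)+\sum_{2\le i<j\le4}|y_i-y_j|\ge0 .
\]
Every minimizer has the form $(a,b,b,b)$ with $a\ge b$, and its only median is $b$. Thus $u^1=(a-b,0,0,0)$, and however ties are broken, the method returns $x^1$ with value $1$.

No local minimizer has this value. If $w\in\pi$ and $I(w)=1$, then $|w_i-w_j|=|w_i|+|w_j|$ for all $i\ne j$, so $w$ has at most one positive and at most one negative entry. By symmetry assume $w_1>0=w_2$. Replace $w_2$ by a small $\varepsilon>0$ and normalize. The new point has $\delta_+=6=\delta/2$ and $\delta_-\le3$, so it lies in $\pi$. The triangle inequality is now strict on the edge $\{1,2\}$, so its value is less than $1$.

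\end{document}
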